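# Shallow Exact Maxwell Networks Can Require Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

*FLASH-MAX* is a shallow network of plane waves that solves the vacuum Maxwell equations identically. It is known to approximate global solutions on every bounded domain. We determine the price of this exactness in two examples where the field solves the equations only on a nonconvex domain. Fitting a unit jump across a plate of thickness $2w$ in $(-1,1)^4$, to any fixed uniform error below $1/2$, takes $\exp((\pi/2+o(1))/w)$ neurons. Two unconstrained neurons suffice. On a fixed star-shaped polytope, with a groove whose edge moves at the speed of light, the networks are dense among all $L^2$-solutions. Yet an explicit Lipschitz solution takes $\exp(\Theta(\varepsilon^{-2/7}))$ neurons for $L^2$-error $\varepsilon$, against $O(\varepsilon^{-2})$ for an unconstrained shallow network. Density fails if the edge moves faster than light while the walls move slower. The lower bounds allow arbitrary continuous activations and unbounded weights. Density and the matching upper bounds hold for every non-polynomial real analytic activation, including $\tanh$.

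## 1 Introduction

Electromagnetic fields are often measured near conductors and sources. Such a field solves the homogeneous Maxwell equations in the region of interest, but it need not extend to a solution in all of spacetime. A model that builds the equations into each neuron solves them everywhere, including inside the obstacles. We ask how many neurons this additional constraint costs.

DeGenaro et al. [1] introduced such a model, *FLASH-MAX*. They proved that it approximates every global solution on an arbitrary bounded domain, and concluded that exactness is compatible with expressive power. Their theorem gives no bound on the width. Two improvements suggest themselves: admitting fields that solve the equations only on the domain, and obtaining an algebraic rate, as for ordinary networks.

We show that both improvements fail on star-shaped polytopes in spacetime, and that *the second can fail where the first holds*. The obstruction survives any choice of activation, weights and training method. Our contributions are the following, with upper bounds and density proved for non-polynomial real analytic activations:

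- An exponential width threshold, with the sharp constant in the exponent, for a static field around a thin plate (Theorem 1);
- A family of grooved cubes with subluminal walls on which universality for local solutions holds exactly when the edge of the groove is not superluminal (Theorem 2);
- Matching logarithmic upper and lower bounds, in every $L^p$, for explicit fields when the edge moves at light speed (Theorem 3);
- An exponential separation between exact and unconstrained shallow networks, for one fixed field on one fixed domain in dimension four (Section 4).

## 2 Method

The mechanism can be seen in the transport equation $\partial_tf=\partial_xf$. An exact network is a function of $t+x$, so its values in a gap $|x|<w$ are copies of its values outside. It cannot equal $0$ on one side of a thin gap and $1$ on the other, although this step function solves the equation off the gap.

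In three space dimensions the step can be fitted by combining many directions. We count them as follows.

1. A sum of $n$ plane waves is at most $8^n$ times larger inside the gap than outside, whatever its weights.
2. A solution of the wave equation that fits the step must be doubly exponentially large in $1/w$ inside the gap.
3. Lorentz boosts and dilations preserve plane waves. At distance $\delta$ from an edge moving at light speed, they turn a right-angled groove into a gap of relative thickness about $\sqrt\delta$.
4. Matching networks come from polynomial approximation in one complex variable.

Write $\boldsymbol x=(t,x,y,z)$ and $Q=(-1,1)^4$. A *solution* on an open set is a field $F=(\boldsymbol E,\boldsymbol B)$ that satisfies, in distributions,
$$\partial_t\boldsymbol E=\nabla\times\boldsymbol B,\qquad \partial_t\boldsymbol B=-\nabla\times\boldsymbol E,\qquad \nabla\cdot\boldsymbol E=\nabla\cdot\boldsymbol B=0.$$
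A vector $\zeta\in\mathbb R^4\setminus\{0\}$ is *null* if $\zeta_0^2=\zeta_1^2+\zeta_2^2+\zeta_3^2$. A *FLASH-MAX* neuron is $c\,\sigma(\zeta\cdot\boldsymbol x+\beta)\,\boldsymbol p_i(\zeta)$, where $c,\beta\in\mathbb R$, $\zeta$ is null, and
$$\begin{aligned}
\boldsymbol p_1(\zeta)&=(-\zeta_1\zeta_3,\,-\zeta_2\zeta_3,\,\zeta_0^2-\zeta_3^2,\,-\zeta_0\zeta_2,\,\zeta_0\zeta_1,\,0),\\
\boldsymbol p_2(\zeta)&=(\zeta_1\zeta_2,\,\zeta_2^2-\zeta_0^2,\,\zeta_2\zeta_3,\,-\zeta_0\zeta_3,\,0,\,\zeta_0\zeta_1).
\end{aligned}$$
We use two classes.

- $\mathcal M_n$ consists of sums of at most $n$ such neurons, for a fixed non-polynomial real analytic $\sigma\colon\mathbb R\to\mathbb R$. A network of width $W$ in [1] has $4W$ neurons.
- $\mathcal N_n$ consists of all sums $\sum_{j=1}^n g_j(\zeta_j\cdot\boldsymbol x)$ with $\zeta_j$ null and $g_j\colon\mathbb R\to\mathbb R^6$ continuous.

Thus $\mathcal M_n\subset\mathcal N_n$, and in $\mathcal N_n$ each neuron may learn its own activation.

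The first example has the product form $(t_1,t_2)\times\Omega$ used in [1]. Let
$$Q_w=\{\boldsymbol x\in Q:|x|>w\},\qquad F_{\rm pl}=\mathbf 1_{\{x>0\}}\,(0,0,0,0,0,1).$$
This is a uniform magnetic field screened by a conducting plate. A constant field approximates it with uniform error $1/2$.

**Theorem 1 (Width threshold for a thin plate).** *Let $\kappa>0$ and $n=\lfloor e^{\kappa/w}\rfloor$, and let $\mathcal C_n$ be $\mathcal M_n$ or $\mathcal N_n$.*

*(a) If $\kappa<\pi/2$, then*
$$\lim_{w\to0}\operatorname{dist}_{L^\infty(Q_w)}(F_{\rm pl},\mathcal C_n)=\tfrac12,\qquad \liminf_{w\to0}\operatorname{dist}_{L^p(Q_w)}(F_{\rm pl},\mathcal C_n)>0\quad(1\le p<\infty).$$

*(b) If $\kappa>\pi/2$, then $\operatorname{dist}_{L^\infty(Q_w)}(F_{\rm pl},\mathcal C_n)\le e^{-1/w}$ for all small $w$.*

One might hope that this happens only for domains with thin features. Consider instead
$$D_v=\{\boldsymbol x\in Q: z+vt<|x|\},\qquad 0\le v<\sqrt2 .$$
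This is a cube with a moving right-angled groove. The two walls have normal speed $v/\sqrt2<1$. Their common edge has speed $v$, which can exceed $1$, like the crossing point of a pair of scissors. Each $D_v$ is a union of two convex polytopes and is star-shaped with respect to a ball, hence Lipschitz.

**Theorem 2 (Universality for local solutions).** *Let $0\le v<\sqrt2$ and $1\le p<\infty$. Then $\bigcup_n\mathcal M_n$ is dense in the space of $L^p$-solutions on $D_v$ if and only if $v\le1$.*

At the critical speed, put $\boldsymbol e=\boldsymbol p_2(1,0,0,1)=(0,-1,0,-1,0,0)$ and
$$F_k=\mathbf 1_{\{x>0\}}\,(t+z)_+^k\,\boldsymbol e,\qquad k=1,2,\dots$$
This field is a plane wave for $x>0$ and zero for $x<0$. It vanishes near every point of $D_1\cap\{x=0\}$, so it is a solution on $D_1$.

**Theorem 3 (Sharp logarithmic rate).** *Let $k\ge1$ be an integer and $1\le p\le\infty$. There are $c,C>0$ such that, for all $n\ge2$,*
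$$\frac{c}{(\log n)^{2k+3/p}}\le\operatorname{dist}_{L^p(D_1)}(F_k,\mathcal N_n)\le\operatorname{dist}_{L^p(D_1)}(F_k,\mathcal M_n)\le\frac{C}{(\log n)^{2k+3/p}}.$$

The lower bounds are proved in Appendix A, the upper bounds in Appendix B, and Theorem 2 in Appendix C.

## 3 Related Work

**Plane-Wave Methods.** At a fixed frequency, plane waves approximate Helmholtz solutions of Sobolev regularity at algebraic rates on domains that are star-shaped with respect to a ball [2]. Theorem 3 shows that the corresponding statement in spacetime is false. Parolin, Huybrechs and Moiola [3] showed that plane-wave expansions in a disk can need exponentially large coefficients. Our bounds concern the number of waves, with coefficients and frequencies unrestricted.

**Crowding.** The closest precedent for Theorem 1 is Trefethen's analysis of planar Laplace problems [4], where an inlet forces polynomial degrees exponential in its aspect ratio. Our exponent, $\pi$ times half-length over thickness, is the familiar one from crowding of conformal maps. A bound on polynomial degree does not bound the width of a network with free directions and profiles, and such a network can also exploit time dependence. Theorem 1 shows that these freedoms do not improve the exponent. Theorem 3 produces crowding from motion alone.

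**Runge Approximation.** Deducing density from unique continuation by duality is the method of Lax and Malgrange [5], which we follow in Appendix C. Pohjola [6] quantified it for time-harmonic Maxwell fields. Debrouwere and Kalmes [7] treated convex sets and the wave operator in one space variable, and asked for results in several. Griesmaier and Senapati [8] localized time-dependent electromagnetic waves in stationary subdomains. These works do not give lower bounds on width, and we know of no earlier sharp rate at a moving edge.

**Lower Bounds for Shallow Networks.** For Sobolev classes in fixed dimension, sums of ridge functions have algebraic rates [9]. The separation of Eldan and Shamir [10] is exponential in the dimension, and the bounds of Attali [11] constrain the coefficients. Our separation holds in dimension four, between networks of equal depth.

**Classical Tools.** Products of differences annihilate sums of ridge functions [12]. We combine this fact with the truncated inverse series from Turán's power sum method [13]. Obtaining polynomials as limits of networks is standard [14]. The construction for Theorem 3 uses Runge's pole shifting and plane-wave integrals of Whittaker's type [15].

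## 4 Comparisons

We compare the exact classes with the class $\mathcal U_n$ of unconstrained networks $\sum_{j=1}^n\boldsymbol c_j\tanh(\xi_j\cdot\boldsymbol x+\beta_j)$, where $\boldsymbol c_j\in\mathbb R^6$, $\xi_j\in\mathbb R^4$ and $\beta_j\in\mathbb R$. This is the hypothesis class of a shallow physics-informed network. All comparisons are proved bounds on best approximation.

The **first comparison is the plate**. As $M\to\infty$, the fields $\frac12(1+\tanh Mx)(0,0,0,0,0,1)\in\mathcal U_2$ converge to $F_{\rm pl}$ uniformly on $Q_w$, with all derivatives. Two neurons therefore make both the error and the PDE residual arbitrarily small.

The **second comparison is the groove**. The following bound is proved in Appendix B.

**Proposition 4.** *For each $k\ge1$, there are networks in $\mathcal U_n$ that approximate $F_k$ uniformly on $D_1$ within $O(n^{-k/2})$. If $k\ge2$, their PDE residual on $D_1$ is uniformly $O(n^{-(k-1)/2})$.*

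Moreover, checking the two signs of $x$ gives
$$F_1=\big(x_+-(x-t-z)_+\big)_+\,\boldsymbol e\qquad\text{on }D_1.$$
The numbers of neurons needed for $F_1$ thus compare as follows.

| Model | Neurons for $L^2(D_1)$-error $\varepsilon$ |
|---|---|
| *FLASH-MAX* with $\tanh$ | $\exp(\Theta(\varepsilon^{-2/7}))$ |
| Null plane waves with learned activations | $\exp(\Theta(\varepsilon^{-2/7}))$ |
| Unconstrained shallow $\tanh$ network | $O(\varepsilon^{-2})$ |
| ReLU network with two hidden layers | at most $3$ |

The **third comparison is a smooth field**. Replace the profile $a_+^k$ by $g(a)=\exp(-a^{-1/4})$ for $a>0$, extended by zero. The resulting solution on $D_1$ is the restriction of a $C^\infty$ field. By (1) below, its distance from $\mathcal N_n$ is at least $\exp(-C\sqrt{\log n})$, which decays more slowly than every power of $n$. By the proof of Proposition 4, its distance from $\mathcal U_n$ decays faster than every power.

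**Discussion.** These results are consistent with the theorem of [1], which concerns global solutions. They also limit its quantitative versions. The networks in Theorem 1(b) are global solutions within $e^{-1/w}$ of $F_{\rm pl}$ on $Q_w$, so part (a) applies to them as targets too.

**Limitations.** Our domains are nonconvex, so the bounds do not apply to the benchmarks on cubes in [1]. They concern a single network with real frequencies, and do not cover domain decomposition or singular neurons. Theorem 3 uses a moving boundary. We do not determine rates on $D_v$ for $v<1$.

## 5 Conclusions

Exact plane-wave networks can be universal on a simple domain and still need exponentially more neurons than unconstrained networks. We found the sharp exponent for a thin plate and the sharp rate at an edge moving at light speed. In both cases the cost comes from enforcing Maxwell's equations in a region where the target does not satisfy them. This suggests using separate exact networks on the two sides of an obstacle.

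## A Proof of the Lower Bounds

Let $\Box=\partial_t^2-\partial_x^2-\partial_y^2-\partial_z^2$. A *wave sum of length $n$* is a scalar function $f=\sum_{j=1}^n g_j(\zeta_j\cdot\boldsymbol x)$ with $\zeta_j$ null and $g_j$ continuous. It satisfies $\Box f=0$ in distributions. Every component of a field in $\mathcal N_n$ has this form. Auxiliary notation is local to each proof, and constants never depend on $w$ or $n$.

Both lower bounds follow from one estimate.

**Theorem 5 (Gap estimate).** *Let $0<\kappa<\pi/2$ and $\eta>0$. There are $c,w_0>0$ with the following property. Let $w<w_0$, let $f$ be a wave sum of length $n\le e^{\kappa/w}$, and let $u=\mathbf 1_{\{x>0\}}g(t+z)$, where $g$ is continuous and $g\ge1$ on $[-2,2]$. Then*
$$\|f-u\|_{L^1(Q_w)}\ge c,\qquad \|f-u\|_{L^\infty(Q_w)}\ge\frac1{2+3\eta}.$$

*Proof of Theorem 1(a) assuming Theorem 5.* Apply Theorem 5 to the last component with $g=1$. Hölder's inequality gives the $L^p$ bound. Letting $\eta\to0$ gives the lower bound $1/2$. The constant field $(0,0,0,0,0,\frac12)$ attains this error, and it is a limit of networks in $\mathcal M_3$ by Lemma 6(ii) below. ∎

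*Proof of the lower bound in Theorem 3 assuming Theorem 5.* Let $g$ be continuous and nondecreasing, and let it vanish exactly on $(-\infty,0]$. Put $F=\mathbf 1_{\{x>0\}}g(t+z)\boldsymbol e$. We show that, for large $n$,
$$\operatorname{dist}_{L^p(D_1)}(F,\mathcal N_n)\ge c\,(\log n)^{-3/p}\,g\Big(\frac1{50\log^2n}\Big).\tag{1}$$

Set $w=1/\log n$ and $\mu=w/10$. For $y_0\in2\mu\mathbb Z$ with $|y_0|\le\frac12$, define an affine map $\boldsymbol x'\mapsto\boldsymbol x$ by
$$t+z=2\mu^2(3+t'+z'),\qquad t-z=\tfrac12(t'-z'),\qquad x=\mu x',\qquad y=y_0+\mu y'.$$
It multiplies the Minkowski form by $\mu^2$. It therefore preserves wave sums of length $n$ and has Jacobian $\mu^4$. For $\boldsymbol x'\in Q_w$ we have $t+z<10\mu^2<|x|$. So, for large $n$, the images of $Q_w$ are at least $1/(4\mu)$ disjoint subsets of $D_1$.

The second component of $F$, divided by $-g(2\mu^2)$, pulls back to a function $u$ as in Theorem 5. Apply that theorem with $\kappa=1$. The $L^p$-error on each image is at least $c\mu^{4/p}g(2\mu^2)$, and combining the images gives (1).

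Now take $g(a)=a_+^k$. Small $n$ are covered because the distance is nonincreasing in $n$. ∎

*Proof of Theorem 5.* We first bound a wave sum inside the gap. We then construct a test function $\Psi$ for which $\Box\Psi$ is doubly exponentially small there. Assume $w<\frac14$, and let
$$S=\{\boldsymbol x\in Q:|t|<\tfrac12,\ |x|<w\}.$$

*Step 1. A wave sum $f$ of length $n$ satisfies $\|f\|_{L^1(S\cap\{x>0\})}\le8^n\|f\|_{L^1(Q\cap\{x>w\})}$:*

Let $T_j$ translate the argument by $\frac wn(-\zeta_{j1}/\zeta_{j0},1,0,0)$. This translation fixes the $j$th summand, so $\prod_j(1-T_j)f=0$. Hence $f=R(T)f$, where
$$R(T)=1-\prod_{j=1}^n(1-T_j)\sum_{\alpha\in\mathbb N_0^n,\ |\alpha|<n}T^\alpha .$$
As a formal power series, $R=\prod_j(1-T_j)\sum_{|\alpha|\ge n}T^\alpha$. So its monomials have degrees between $n$ and $2n-1$. The absolute values of its coefficients sum to at most $2^n\binom{2n-1}{n}\le8^n$.

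Each monomial increases $x$ by an amount in $[w,2w)$ and changes $t$ by at most $2w$. It thus moves $S\cap\{x>0\}$ into $Q\cap\{x>w\}$, which proves the claim.

The same argument works for $x<0$. On each side, $f-u$ is a wave sum of length at most $n+1$. Therefore
$$\|f-u\|_{L^1(S)}\le8^{n+1}\|f-u\|_{L^1(Q_w)}.\tag{2}$$

*Step 2. An analytic bump with doubly exponential tails:*

Choose $0<r<\frac14$, $\theta>0$ and $\lambda>1$ with $\kappa<\theta(1-3r)$ and $\lambda\theta<\pi/2$. Let
$$K(\xi)=\frac{c_0}{w}\exp\big(-\cosh(\theta\xi/w)\big),$$
with $c_0$ chosen so that $\int_{\mathbb R}K=1$. Put $\gamma=\cos(\lambda\theta)>0$. For $|\operatorname{Im}\xi|\le\lambda w$,
$$|K(\xi)|\le\frac{c_0}{w}\exp\big(-\gamma\cosh(\theta\operatorname{Re}\xi/w)\big).$$
In particular, the $L^1$-norms of $K$ on horizontal lines in this strip are bounded independently of $w$.

Fix $\phi\in C_c^\infty((-r,r)^3)$ with $\phi\ge0$ and $\int\phi=1$, and set
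$$\varphi(t,y,z)=\iint\phi(t,y',z')K(y-y')K(z-z')\,dy'dz'.$$
This function is entire in $(y,z)$ and vanishes for $|t|\ge r$. At real points it is nonnegative, and it tends to $\phi$ in $C^2$ as $w\to0$.

Derivatives of $\varphi$ can be moved onto $\phi$. So for $|\operatorname{Im}y|,|\operatorname{Im}z|\le\lambda w$, its derivatives of order at most two are $O(1)$. If also $\max(|\operatorname{Re}y|,|\operatorname{Re}z|)\ge1-2r$, they are $O(\epsilon_w)$, where
$$\epsilon_w=w^{-1}\exp\Big(-\frac\gamma2e^{\theta(1-3r)/w}\Big).$$
Since $n\le e^{\kappa/w}$, we have $8^{n+1}\epsilon_w\to0$.

*Step 3. Solving the wave equation across the gap:*

Define
$$A(t,\rho,y,z)=\frac1{4\pi}\int_{S^2}\varphi(t+\rho\omega_0,\ y+i\rho\omega_1,\ z+i\rho\omega_2)\,d\omega .$$
It is real, by the symmetry $(\omega_1,\omega_2)\mapsto-(\omega_1,\omega_2)$. Spherical means in $\mathbb R^3$ satisfy $\partial_\rho^2(\rho M_\rho h)=\rho M_\rho\Delta h$. Applying this to $h(\xi)=\varphi(t+\xi_0,y+i\xi_1,z+i\xi_2)$ gives
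$$\Box\big(xA(t,x,y,z)\big)=0.\tag{3}$$
For $|\rho|\le\lambda w$, the derivatives of $A$ of order at most two are $O(1)$. They are $O(\epsilon_w)$ where $\max(|y|,|z|)\ge1-2r$.

*Step 4. The test function:*

We need $\chi\in C_c^\infty(-1,1)$ with $\chi(x)=x$ near $0$ and
$$\|\Box(\chi\phi)\|_{L^1}\le2+2\eta.\tag{4}$$
Start with a smooth odd function of compact support. Let its derivative on $[0,\infty)$ equal $1$ near $0$, decrease to $-\eta/4$, and later increase to $0$. Then $\|\chi''\|_{L^1}=2+\eta$. Replacing $\chi$ by $\delta\chi(\cdot/\delta)$ preserves this norm, while the support and $\|\chi\|_{L^1}$ shrink as $\delta\to0$. A small fixed $\delta$ gives (4).

Let $\vartheta\in C_c^\infty((-1,1)^2)$ be nonnegative and equal to $1$ on $[-1+2r,1-2r]^2$. Let $\rho_1\in C_c^\infty(-2,2)$ satisfy $\rho_1(x)=x$ on $[-1,1]$ and $|\rho_1|\le\lambda$. Put $\rho(x)=w\rho_1(x/w)$ and
$$\Psi(\boldsymbol x)=\chi(x)\,\vartheta(y,z)\,A(t,\rho(x),y,z).$$
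For small $w$, this function has compact support in $Q\cap\{|t|<\frac12\}$. There are three regions.

- For $|x|\le w$, we have $\Psi=\vartheta\,xA(t,x,y,z)$. By (3), only terms containing derivatives of $\vartheta$ remain in $\Box\Psi$. So $\Box\Psi=O(\epsilon_w)$.
- For $w\le|x|\le2w$, both $\rho'$ and $\chi\rho''$ are bounded. So $\Box\Psi=O(1)$.
- For $|x|\ge2w$, we have $\Psi=\chi\vartheta\varphi$, and this function tends to $\chi\phi$ in $C^2$.

Consequently $\|\Box\Psi\|_{L^\infty}\le C$ and $\|\Box\Psi\|_{L^1}\le2+2\eta+o(1)$.

*Step 5. Conclusion:*

The function $g(t+z)$ is annihilated by $\partial_t^2-\partial_z^2$ and by $\partial_y^2$. Also $\partial_x\Psi=\vartheta\varphi$ at $x=0$. Hence
$$\int_Qu\,\Box\Psi=-\int_{Q\cap\{x>0\}}g(t+z)\,\partial_x^2\Psi=\iiint g(t+z)\,\vartheta\varphi\,dt\,dy\,dz\ge1-o(1).$$
On the other hand, $\int f\,\Box\Psi=0$. Splitting the integral into $Q_w$ and $S$ and using (2), we obtain
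$$1-o(1)\le\int_Q(u-f)\Box\Psi\le\int_{Q_w}|u-f|\,\big(|\Box\Psi|+C8^{n+1}\epsilon_w\big).$$
The two bounds on $\Box\Psi$ from Step 4 give the two assertions. ∎

## B Proof of the Upper Bounds

For a function $u(t,x,z)$, write
$$Lu=(0,-\partial_tu,0,-\partial_zu,0,\partial_xu).$$
If $\zeta$ is null and $\zeta_2=0$, then $\boldsymbol p_2(\zeta)=\zeta_0L(\zeta\cdot\boldsymbol x)$. So every multiple of $\sigma(\beta+h\ell)\,L\ell$ is a neuron whenever $h\ne0$ and $\ell(t,x,z)$ is real and affine with null gradient.

**Lemma 6.** *Let $\sigma$ be real analytic and non-polynomial.*

*(i) There is $\beta$ such that every real polynomial of degree at most $N$ in $\tau$ is a $C^1_{\rm loc}$-limit of sums $\sum_{j=1}^{N+1}c_j\sigma(\beta+jh\tau)$ with $h\ne0$.*

*(ii) If $P$ is a complex polynomial of degree less than $N$, then the field $(0,0,0,-\operatorname{Im}P(z+ix),0,\operatorname{Re}P(z+ix))$ is a locally uniform limit of networks in $\mathcal M_{2N+1}$.*

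*Proof.* Each derivative of $\sigma$ has countably many zeros. Choose $\beta$ with $\sigma^{(l)}(\beta)\ne0$ for all $l\ge0$.

For (i), fix $l\le N$ and solve the Vandermonde system $\sum_jc_jj^d=\delta_{dl}$, $0\le d\le N$. Then $h^{-l}\sum_jc_j\sigma(\beta+jh\tau)\to\sigma^{(l)}(\beta)\tau^l/l!$ as $h\to0$. All $l$ use the same $N+1$ functions, so we may take linear combinations.

For (ii), put $\xi=z+ix$ and $\ell_\omega=t+\frac12(\omega^{-1}\xi+\omega\bar\xi)$, where $\omega^{2N+1}=1$. For $1\le l\le N$ and $0\le d\le l$, the average of $\omega^l\ell_\omega^d$ over $\omega$ is $\delta_{dl}2^{-l}\xi^l$. Let $\Sigma'=\sigma$. The average of $h^{-l}\omega^l\Sigma(\beta+h\ell_\omega)$ then tends in $C^1_{\rm loc}$ to a nonzero multiple of $\xi^l$. Thus $\operatorname{Im}\int_0^\xi P$ is a $C^1_{\rm loc}$-limit of real combinations of the $2N+1$ functions $\Sigma(\beta+h\ell_\omega)$. Apply $L$. ∎

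*Proof of Theorem 1(b).* Fix $\eta\in(0,1)$ with $\frac\pi2(1+\eta)^2/(1-\eta)<\kappa$. Put
$$d=(1-\eta)w,\qquad\theta=(1+\eta)\tfrac\pi2,\qquad\alpha=\theta/d,\qquad M=w^{-2}.$$

*Step 1. A holomorphic approximation of the jump:*

Let $\Theta(\xi)=\exp(M\cosh\alpha\xi)$. On the lines $\operatorname{Im}\xi=\pm d$ we have $|\Theta|\le e^{M\cos\theta}$, and $\cos\theta<0$. Set
$$Z=\int_{-id}^{id}\Theta,\qquad H(\xi)=\frac1Z\int_{-id}^{\xi}\Theta .$$
Here $|Z|=\int_{-d}^de^{M\cos\alpha s}ds\ge\pi/\alpha$.

Let $R$ be the square $|\operatorname{Re}\xi|,|\operatorname{Im}\xi|\le1+\eta$. On $R$, define $\tilde H$ to be $H$ in the strip $|\operatorname{Im}\xi|<d$, $1$ above it, and $0$ below it. Its jumps across the two horizontal segments are $O(\alpha e^{M\cos\theta})$. The function
$$h(\xi)=\frac1{2\pi i}\oint_{\partial R}\frac{\tilde H(\tau)}{\tau-\xi}\,d\tau$$
is holomorphic inside $R$. Adding Cauchy's formulas for the three rectangles shows that $\tilde H-h$ is the Cauchy integral of the jumps. Hence
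$$|h(z+ix)-\mathbf 1_{\{x>0\}}|\le Cw^{-2}e^{M\cos\theta}\qquad\text{on }Q_w.$$

*Step 2. Counting neurons:*

On the concentric square of half-side $1+\eta/2$, we have $|h|\le B:=C\alpha\exp(Me^{\alpha(1+\eta)})$. The Bernstein–Walsh theorem [16] gives a polynomial of degree less than $N$ within $CB\varrho^N$ of $h$ on the square of half-side $1$. Here $C$ and $\varrho<1$ depend only on $\eta$.

For $N=\lceil C'Me^{\alpha(1+\eta)}\rceil$ with $C'$ large, this error is at most $e^{-M}$. The total error is then $o(e^{-1/w})$. By the choice of $\eta$, we have $2N+1\le e^{\kappa/w}$ for small $w$. Lemma 6(ii) completes the proof. ∎

*Proof of the upper bound in Theorem 3.* We construct a polynomial that peaks at the contact point of two disks. We use it as the density of a plane-wave integral, and then convert the integral into a network. Let $m\ge1$ be an integer. Constants do not depend on $m$. Set
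$$K=\{|s-3|\le3\}\cup\{|s+3|\le3\}=\{0\}\cup\{s\in\mathbb C\setminus\{0\}:|\operatorname{Re}(1/s)|\ge\tfrac16\}.$$

*Step 1. There is a real polynomial $P$ of degree at most $e^{Cm}$ with*
$$P(0)=1,\qquad|P(s)|\le C(1+m|s|)^{-2k-4}\quad\text{on }K.\tag{5}$$

Fix $\mu\in[m,2m]$. In the variable $\tau=1/s$, we move the pole of $f_0(\tau)=\tau/(\tau-i\mu)$ to the origin. Put
$$r=\tfrac1{24},\qquad J=48m,\qquad c_j=i\mu(1-j/J),\qquad d_j=6m\,4^j.$$
Suppose that $f_j$ is a polynomial in $1/(\tau-c_j)$, that $f_j(\infty)=1$, and that $|f_j|\le2^{d_j}$ for $|\tau-c_j|\ge r$. This holds for $j=0$, because $1+48m\le2^{6m}$.

Since $|c_{j+1}-c_j|\le r$, we can expand $f_j$ in powers of $1/(\tau-c_{j+1})$, and the $l$th coefficient is at most $2^{d_j}(2r)^l$ in modulus. Let $f_{j+1}$ be the sum of the terms with $l\le2d_j$. Then
$$\begin{aligned}
|f_{j+1}|&\le2^{3d_j+1}\le2^{d_{j+1}}&&\text{for }|\tau-c_{j+1}|\ge r,\\
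|f_{j+1}-f_j|&\le2^{-d_j}&&\text{for }|\tau-c_{j+1}|\ge4r=\tfrac16.
\end{aligned}$$
The first bound continues the induction. As $c_J=0$, the function $P_\mu(s)=f_J(1/s)$ is a polynomial of degree at most $e^{Cm}$. It depends continuously on $\mu$, and the second bound gives
$$P_\mu(0)=1,\qquad|P_\mu(s)-(1-i\mu s)^{-1}|\le2^{1-6m}\quad\text{on }K.$$

Fix $\psi\in C_c^\infty(1,2)$ with integral $1$, and let $\tilde P=\int\psi(\theta)P_{m\theta}\,d\theta$. For $s\in K$,
$$\Big|\int\frac{\psi(\theta)}{1-im\theta s}\,d\theta\Big|\le\frac C{1+m|s|}.$$
Indeed, if $m|s|\le\frac14$, the denominator has modulus at least $\frac12$. Otherwise, factor out $ms$ and use that the Cauchy transform of $\psi$ is bounded on $\mathbb C\setminus\mathbb R$. Since $|s|\le6$ on $K$, it follows that $|\tilde P(s)|\le C/(1+m|s|)$ there. Now $P(s)=\big(\tilde P(s)\overline{\tilde P(\bar s)}\big)^{k+2}$ satisfies (5).

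*Step 2. A superposition of plane waves:*

For $\boldsymbol x\in Q$, put
$$a=t+z\in(-2,2),\qquad b=1+\tfrac14(t-z)\in(\tfrac12,\tfrac32),\qquad\ell_s=a+sx+s^2b.$$
For real $s$, the gradient $(1+s^2/4,\,s,\,0,\,1-s^2/4)$ of $\ell_s$ is null. The vector $\boldsymbol q(s)=L\ell_s$ is a real quadratic polynomial in $s$, independent of $\boldsymbol x$, with $\boldsymbol q(0)=\boldsymbol e$. For $|s|\ge6$,
$$|\ell_s/s^2-1|\le\tfrac12+\tfrac16+\tfrac1{18}<\tfrac34.\tag{6}$$
So both roots of $s\mapsto\ell_s$ lie in $|s|<6$.

Let $\Gamma$ be the upper semicircle from $6$ to $-6$. On $\Gamma$, define a branch of $\log\ell_s$ by $\Lambda(s)=2\operatorname{Log}s+\operatorname{Log}(\ell_s/s^2)$. Its imaginary part is $0$ at $6$ and $2\pi$ at $-6$. With $R(s)=\ell_s^kP(s)\boldsymbol q(s)$, set
$$I=\operatorname{p.v.}\!\int_{-6}^6R(s)\log|\ell_s|\,\frac{ds}s+\operatorname{Re}\int_\Gamma R(s)\Lambda(s)\,\frac{ds}s,\qquad G=\frac I{2\pi^2}+\frac{a^k+a_+^k}2\,\boldsymbol e .$$

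*Step 3. $\|G-F_k\|_{L^p(D_1)}\le Cm^{-2k-3/p}$:*

Fix $\boldsymbol x\in D_1$ with $a\ne0$. Let $\nu$ count the roots of $\ell_s$ with positive real part, with multiplicity. Their product is $a/b$ and their sum is $-x/b$. Thus $\nu=1$ if $a<0$. If $a>0$, then $\nu=0$ for $x>0$ and $\nu=2$ for $x<0$. In all cases,
$$F_k=\tfrac12\big(a^k+a_+^k-\nu a^k\big)\boldsymbol e.\tag{7}$$

Suppose first that the roots are real. Then $\Lambda$ continues holomorphically to the upper half-disk, with $\operatorname{Im}\Lambda(0)=\pi\nu$. Apply Cauchy's theorem to $R\Lambda/s$, indenting the contour at $0$. This gives
$$I=\operatorname{Re}\big(\pi i\,R(0)\Lambda(0)\big)=-\pi^2\nu a^k\boldsymbol e .$$
By (7), $G=F_k$ at this point.

Otherwise $x^2<4ab$, so $0<a<|x|$ and $x^2<6a$. Let $\lambda$ be the root in the upper half-plane. Let $\gamma$ be the shortest arc of the circle $|s|=|\lambda|=\sqrt{a/b}$ joining $\lambda$ to the real axis. Now $\Lambda$ continues to the half-disk slit along $\gamma$, and its values on the two sides of $\gamma$ differ by $2\pi i$. On the real axis, $\operatorname{Im}\Lambda$ is $0$ to the right of the slit and $2\pi$ to its left. So again $\operatorname{Im}\Lambda(0)=\pi\nu$, and Cauchy's theorem gives
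$$I=-\pi^2\nu a^k\boldsymbol e\pm\operatorname{Re}\Big(2\pi i\int_\gamma R(s)\frac{ds}s\Big).$$
Hence $|G-F_k|\le\frac12\max_\gamma|R|$. On $\gamma$ we have
$$|\operatorname{Re}(1/s)|\ge|\operatorname{Re}(1/\lambda)|=\frac{|x|}{2a}>\frac12,\qquad|\ell_s|=b\,|s-\lambda|\,|s-\bar\lambda|\le4a .$$
In particular $\gamma\subset K$, so (5) applies. Almost everywhere on $D_1$, we have shown that
$$|G-F_k|\le C\,a_+^k(1+m^2a_+)^{-k-2}\,\mathbf 1_{\{x^2<6a\}}.$$
This proves the claim for $p=\infty$. For $p<\infty$, the $p$th power of the norm is at most
$$C\int_0^\infty a^{kp+1/2}(1+m^2a)^{-(k+2)p}\,da=C'm^{-2kp-3}.$$

*Step 4. Replacing the profiles by polynomials:*

Let $N_0=\deg P$. Since $|P|\le C$ on $[-6,6]$, Markov's inequality gives $|P'|\le CN_0^2$ there. Bernstein's growth inequality gives $|P|\le C(1+\sqrt2)^{N_0}$ on $\Gamma$ (see [17] for both). Put $N=10N_0+\lceil e^{3m}\rceil$.

In the integral over $\Gamma$, replace $\operatorname{Log}(\ell_s/s^2)$ by its Taylor polynomial of degree $N$ in $\ell_s/s^2-1$. By (6), the error is at most $C3^{N_0}(3/4)^N\le Ce^{-m}$.

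For $s\in[-6,6]$ we have $|\ell_s|\le62$. The functions $\tau_+^k$ and $\tau^k\log|\tau|$ are $\frac12$-Hölder on $[-62,62]$. By Jackson's theorem [17], polynomials of degree $N$ approximate them there within $CN^{-1/2}$. Make these replacements in $G$.

The integrand of the principal value then changes by $\Delta(s)/s$, where
$$|\Delta(s)|\le CN^{-1/2},\qquad|\Delta(s)-\Delta(0)|\le CN^2|s|^{1/2}.$$
The second bound uses Markov's inequality for $P$ and for the approximating polynomial. Splitting the integral at $|s|=N^{-5}$ bounds its change by $CN^{-1/2}\log N\le Ce^{-m}$. The resulting field $G_N$ therefore satisfies $|G_N-G|\le Ce^{-m}$ on $Q$.

*Step 5. Conclusion:*

The field $G_N$ is the real part of a superposition of the fields $\ell_s^j\boldsymbol q(s)$, $j\le N+k$, with coefficients independent of $\boldsymbol x$. Each of these is a polynomial in $s$ of degree at most $2N+2k+2$. Lagrange interpolation at $2N+2k+3$ real nodes $s_i$ gives
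$$G_N=\sum_ih_i(\ell_{s_i})\,\boldsymbol q(s_i),$$
with real polynomials $h_i$ of degree at most $N+k$. By Lemma 6(i), $G_N$ is a uniform limit on $Q$ of networks with
$$(2N+2k+3)(N+k+1)\le e^{C_1m}$$
neurons. For large $n$, take $m=\lfloor(\log n)/C_1\rfloor$ and use Step 3. For the remaining $n$, use the zero network. ∎

*Proof of Proposition 4.* Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define $u(a,x)=a^k\chi(x/a)$ for $a>0$, and $u=0$ for $a\le0$. Then $F_k=u(t+z,x)\boldsymbol e$ on $D_1$.

For $j\le k$, the derivatives of $u$ of order $j$ are $O(a^{k-j})$ on $a>0$. So $u\in C^{k-1,1}(\mathbb R^2)$. By the simultaneous Jackson theorem [18], there are polynomials of degree $N$ that approximate $u$ on $[-2,2]^2$ within $O(N^{-k})$. For $k\ge2$, their gradients approximate $\nabla u$ within $O(N^{1-k})$.

A polynomial of degree $N$ in $(a,x)$ is a sum of univariate polynomials of degree at most $N$ in $a+jx$, $j=0,\dots,N$. By Lemma 6(i), $(N+1)^2$ neurons therefore suffice.

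For the smooth example of Section 4, the extension $g(a)\chi(x/a)$ is $C^\infty$, so the same argument applies with every $k$. ∎

## C Proof of the Universality Threshold

Write $D=D_v$ and $W=\{\boldsymbol x\in\mathbb R^4:z+vt>|x|\}$. Then $D=Q\setminus\overline W$ and $\overline D=\overline Q\setminus W$. The domain $D$ is the union of the convex sets $Q\cap\{z+vt<\pm x\}$, and both contain a ball around $(0,0,0,-\frac12)$. So the enlargements of $D$ by dilation about this point contain $\overline D$. Also, $\mathbb R^4\setminus\overline D$ is homeomorphic to $S^3\times\mathbb R$, hence simply connected.

We use two standard results.

- *Theorem of supports* [19, Theorem 4.3.3]. If $u$ is a distribution of compact support, then $\operatorname{supp}u$ and $\operatorname{supp}\Box u$ have the same convex hull.
- *Holmgren's theorem* [19, Theorem 8.6.5]. Suppose $\Box u=0$ in an open set, and a smooth real function $\psi$ attains its maximum over the support of $u$ in that set at a point where $d\psi\ne0$. Then $d\psi$ is null there.

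**Lemma 7.** *Let $0\le v\le1$. If $u$ is a distribution of compact support and $\operatorname{supp}\Box u\subset\overline D$, then $\operatorname{supp}u\subset\overline D$.*

*Proof.* The theorem of supports gives $\operatorname{supp}u\subset\overline Q$. Suppose that the support meets $W$. The function
$$\psi=y+\log\big((z+vt)^2-x^2\big)$$
tends to $-\infty$ at $\partial W$, so it attains its maximum on $W\cap\operatorname{supp}u$. But $\psi_t=v\psi_z$ and $\psi_y=1$, so $\psi_t^2-\psi_x^2-\psi_y^2-\psi_z^2\le-1$. This contradicts Holmgren's theorem in $W$. ∎

*Proof of Theorem 2.* We prove density by duality. For $v>1$, we then construct a functional that separates a solution from all networks.

*Step 1. Functionals that annihilate the networks:*

Identify fields with $2$-forms in the usual way. Let $\langle\cdot,\cdot\rangle$ be the integrated Minkowski pairing and $\delta$ the formal adjoint of $d$. Maxwell's equations read $dF=0=\delta F$, and $d\delta+\delta d$ acts on components as $\pm\Box$. Let $\mathcal E_+$ and $\mathcal E_-$ be the retarded and advanced fundamental solutions of this scalar operator.

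Let $\mu\in L^{p'}(D)$ be a $2$-form, extended by zero, that annihilates every network. For null $\zeta$, the solutions of the form $e^{i\zeta\cdot\boldsymbol x}F_0$ have a two-dimensional space of amplitudes $F_0$. If $\zeta_1\ne0$, the last two entries of $\boldsymbol p_1(\zeta),\boldsymbol p_2(\zeta)$ show that these vectors span it. By Lemma 6(i) and polynomial approximation of sine and cosine, $\mu$ annihilates these solutions.

For every constant $2$-form $\omega$, the field $d\delta(e^{i\zeta\cdot\boldsymbol x}\omega)=-\delta d(e^{i\zeta\cdot\boldsymbol x}\omega)$ is such a solution. So the Fourier transform of $d\delta\mu$ vanishes at null $\zeta$ with $\zeta_1\ne0$, and by continuity on the whole light cone. The Fourier transform of $\mathcal E_+-\mathcal E_-$ is a measure on that cone. Hence the $1$-form $\alpha=\mathcal E_+*\delta\mu$ satisfies
$$d\alpha=\mathcal E_+*d\delta\mu=\mathcal E_-*d\delta\mu .$$
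The support of $d\alpha$ lies in both the causal future and the causal past of $\overline D$, so it is compact. Also $\delta\alpha=0$, which gives $\delta d\alpha=\delta\mu$.

*Step 2. Density for $v\le1$:*

Lemma 7, applied to each component, shows that $d\alpha=0$ outside $\overline D$. By simple connectivity, $\alpha=df$ there for some distribution $f$.

By dilation and mollification, every $L^p$-solution on $D$ is a limit of smooth solutions defined on enlargements of $D$. Let $F$ be one of these. Poincaré's lemma and a cutoff give a smooth $1$-form $A$ of compact support with $F=dA$ near $\overline D$. The form $J=\delta dA$ has compact support outside $\overline D$, and $\delta J=0$. Therefore
$$\langle\mu,F\rangle=\langle\delta\mu,A\rangle=\langle\delta d\alpha,A\rangle=\langle\alpha,J\rangle=\langle f,\delta J\rangle=0.$$
The Hahn–Banach theorem gives density.

*Step 3. For $1<v<\sqrt2$, there is $\Psi\in C_c^\infty(Q)$ with $\operatorname{supp}\Box\Psi\subset D$ and $\Psi\not\equiv0$ on $W$:*

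Choose $c$ with $v/2<c<1/\sqrt2$. For small $\epsilon>0$, the point $\boldsymbol x_*=\epsilon(1,c,0,-c)$ lies in $D$ and in the open forward light cone of the origin. Let $\beta\ge0$ be smooth, positive at $\boldsymbol x_*$, and compactly supported in $D\cap\{|\boldsymbol x|<2\epsilon\}$. With $\boldsymbol r=(x,y,z)$, the advanced solution of $\Box\Psi_0=\beta$ is
$$\Psi_0(t,\boldsymbol r)=\int\frac{\beta(t+|\boldsymbol r-\boldsymbol r'|,\boldsymbol r')}{4\pi|\boldsymbol r-\boldsymbol r'|}\,d\boldsymbol r'.$$
It is positive on the surface of the backward light cone of $\boldsymbol x_*$, and it is supported in $\{t+|\boldsymbol r|\le4\epsilon\}$.

On $\overline W$ we have $t\ge-|\boldsymbol r|/v$. Since $v>1$, the set $\overline W\cap\operatorname{supp}\Psi_0$ lies within $O(\epsilon)$ of the origin. Multiply $\Psi_0$ by a cutoff in $C_c^\infty(Q)$ that equals $1$ near this set, and call the product $\Psi$. Then $\Psi=\Psi_0$ near $\overline W$, so $\operatorname{supp}\Box\Psi\subset D$.

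The origin lies in $\overline W$, so some point of $W$ lies inside the backward cone of $\boldsymbol x_*$. Moving this point in the $y$-direction keeps it in $W$ and brings it to the surface of the cone. There $\Psi>0$.

*Step 4. Failure of density for $1<v<\sqrt2$:*

Translations in $y$ and forward translations in $t$ map $W$ into itself. Since $\Psi$ has compact support and is not identically zero on $W$, neither is $\partial_t\partial_y\Psi$ identically zero on $W$. Choose $\gamma\in C_c^\infty(W)$ with $\int\gamma\,\partial_t\partial_y\Psi\ne0$, and a smooth $u$ on $\mathbb R^4$ with $\Box u=\gamma$. Put
$$\boldsymbol A=(-\partial_yu,\partial_xu,0),\qquad\boldsymbol E=-\partial_t\boldsymbol A,\qquad\boldsymbol B=\nabla\times\boldsymbol A.$$
This is a smooth solution near $\overline D$, and
$$\int_DE_1\,\Box\Psi=\int\gamma\,\partial_t\partial_y\Psi\ne0.$$
The left side defines a continuous functional on $L^p(D)$. It vanishes on every network, since the components of a network solve the wave equation on all of $\mathbb R^4$. So $(\boldsymbol E,\boldsymbol B)$ is not in the closure of the networks. ∎
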